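# Learning Equilibria of Many-Player Games from Data: Tight Rates under Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn an equilibrium from data is to solve the empirical game. For strongly monotone games with $k$ players and condition number $\kappa$, the known bound on the resulting potential gap after $n$ samples is of order $k\kappa/n$. We ask whether the number of players really matters, and determine the worst-case expected gap up to absolute constants for all $n$, $\kappa$ and $k\ge2$. In natural units it is
$$\frac1n+\min\Big\{\frac{\kappa^2}{n^2},\Big(\frac kn\Big)^{2/3},1\Big\}$$
for general games, and
$$\frac1n+\min\Big\{\frac{\kappa^2}{n^2},\frac{k\kappa}{n^2},\frac kn,1\Big\}$$
for potential games. Either few players or good conditioning therefore suffices for generalization. Without both being small relative to $n$ we may still generalize, but when both reach $n$ the gap can be constant, even in a potential game. The second formula rests on a property of smooth strongly convex empirical risk minimization: for $\kappa\le n$, its output minimizes, to within $O(\kappa/n^2)$, the population risk tilted by a vector of typical norm $O(n^{-1/2})$.

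## 1 Introduction

A *variational inequality* (VI) with operator $F$ and convex domain $\mathcal Z$ asks for a point $z^\star\in\mathcal Z$ such that
$$\langle F(z^\star),z^\star-u\rangle\le0\qquad\text{for all }u\in\mathcal Z. \tag{VI}$$
Suppose that each of $k$ players controls a block $z_i$ and minimizes a cost $f_i$ that is convex in that block. The Nash equilibria are then the solutions of (VI) for $F=(\nabla_{z_1}f_1,\dots,\nabla_{z_k}f_k)$. A profile is judged by its *potential gap*, also called the Nikaido–Isoda gap: the sum over players of what each could save by deviating alone.

When the costs are known only through $n$ samples, one can average the sampled costs and compute the *empirical equilibrium*. Zhao, Chavdarova and Jordan [1] analyze this approach through algorithmic stability. Let the sample operators be $\mu$-strongly monotone, $L$-Lipschitz and of norm at most $K$, and put $\kappa=L/\mu$. Their Theorem 4.1 bounds the expected potential gap by an expression containing a sum of $k$ condition numbers. In the worst case it is of order $(K^2/\mu)\,k\kappa/n$.

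The factor $k$ is curious. The empirical equilibrium, its stability and its distance from $z^\star$ depend only on the operator and the domain, and not on how the coordinates are divided among players. *Does an empirical equilibrium generalize worse when there are more players?*

In this note we show that it does, and determine by how much. The table gives the sample size needed for an expected gap of $\varepsilon K^2/\mu$, for $\varepsilon$ below an absolute constant.

| Setting | Sample size |
|---|---|
| All games, bound of [1] | $O(k\kappa/\varepsilon)$ |
| All games, Theorem 5.1 | $\Theta\big(1/\varepsilon+\min\{\kappa/\sqrt\varepsilon,\ k/\varepsilon^{3/2}\}\big)$ |
| Potential games, Theorem 5.1 | $\Theta\big(1/\varepsilon+\min\{\kappa/\sqrt\varepsilon,\ \sqrt{k\kappa/\varepsilon},\ k/\varepsilon\}\big)$ |

The argument in [1] needs best responses to be stable. We avoid this by adding fresh samples to the dataset and evaluating their operators at the equilibrium of the *enlarged* dataset. This yields one short vector that controls the deviations of all players, up to a small additive error for each. The lower bounds exhibit games in which every player can profit from correcting the same overfitted direction, so that these errors do add up.

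**Related works.** Stability bounds go back to Bousquet and Elisseeff [2]. They give excess risk $O(K^2/(\mu n))$ in strongly convex minimization, without smoothness [3]. For two-player zero-sum games, Zhang, Hong, Wang and Zhang [4] bound the duality gap of the empirical saddle point by $O(\kappa K^2/(\mu n))$, and ask whether the condition-number factor can be improved. See [5, 6] for related bounds and for the difficulty of controlling this gap by stability. For $k$ players, the closest work is [1]. We know of no earlier lower bound for the empirical equilibrium that grows with $k$.

Several of our tools are borrowed. The second-moment calculation in Lemma 3.1 follows [7, 8]. Theorem 3.2 is an operator version of Lei's bound on the generalization of gradients [9], and we regard it as essentially known. The packing in Section 5.1 comes from Feldman's lower bound for empirical risk minimization [10]. Storing the dataset in auxiliary coordinates was used in [11].

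Our lower bounds concern the empirical equilibrium, not all estimators. Recursive regularization makes population gradients small with a better dependence on conditioning [12, 13].

## 2 Preliminaries

Vector norms are Euclidean. For a random vector $V$ we write $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and all functions of the data are assumed measurable.

### 2.1 Games and variational inequalities

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$, where each factor is compact and convex with nonempty interior. A datapoint $\zeta\sim\mathcal D$ specifies costs $f_i(z;\zeta)$ that are integrable in $\zeta$ and differentiable in $z_i$. Its operator is $\Xi(z,\zeta)=(\nabla_{z_i}f_i(z;\zeta))_{i\le k}$. The population costs $f_i$ and the population operator $F$ are the expectations over $\zeta$.

**Assumption 2.1.** For every $\zeta$ and all $z,z'\in\mathcal Z$,
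$$\langle\Xi(z,\zeta)-\Xi(z',\zeta),z-z'\rangle\ge\mu\|z-z'\|^2,$$
$$\|\Xi(z,\zeta)-\Xi(z',\zeta)\|\le L\|z-z'\|,\qquad\|\Xi(z,\zeta)\|\le K.$$

We assume this throughout, with $\mu>0$ except in Corollary 3.3. Solutions may lie on the boundary.

The game is a *potential game* if $\Xi(\cdot,\zeta)=\nabla f(\cdot\,;\zeta)$ for a scalar function $f(\cdot\,;\zeta)$. A unilateral deviation then changes the deviator's population cost by the same amount as it changes $f=\mathbb Ef(\cdot\,;\zeta)$.

Let $w^*(z)_i=\arg\min_{u_i\in\mathcal Z_i}f_i(u_i,z_{-i})$ be the best response of player $i$. The potential gap and its surrogate from [1] are
$$\mathrm{Err}(z)=\sum_{i=1}^k\big[f_i(z)-f_i(w^*(z)_i,z_{-i})\big],\qquad\mathrm{WeakGap}(z)=\langle F(z),z-w^*(z)\rangle.$$
Let $\nu\ge\mu$ be such that every $f_i$ is $\nu$-strongly convex in $z_i$. One can always take $\nu=\mu$. Strong convexity gives
$$\tfrac\nu2\|z-w^*(z)\|^2\le\mathrm{Err}(z)\le\mathrm{WeakGap}(z).\tag{1}$$

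**Fact 2.2.** *If $z$ solves the VI with operator $F-v$ for a vector $v$, then $\mathrm{WeakGap}(z)\le2\|v\|^2/\nu$. In particular, $\mathrm{Err}(z)\le2K^2/\nu$ for every $z$.*

*Proof.* We have $\mathrm{WeakGap}(z)\le\|v\|\,\|z-w^*(z)\|$, and (1) gives the first claim. For the second, take $v=F(z)$. ∎

### 2.2 Empirical equilibria and stability

For a dataset $X$ of any size, let $\hat F_X$ be the average of its sample operators, and let $A(X)$ be the unique solution of the VI with operator $\hat F_X$. This is the limit of projected gradient descent on $\hat F_X$ with a small step size. It does not depend on the order of the data. From now on, $X\sim\mathcal D^n$ and
$$\gamma=\frac K{\mu n}.$$

**Fact 2.3.** *If $z'$ solves the VI with operator $\hat F_X+v$, then $\|z'-A(X)\|\le\|v\|/\mu$.*

*Proof.* Test each VI at the solution of the other and add. Strong monotonicity gives $\mu\|z'-A(X)\|^2\le\langle v,A(X)-z'\rangle$. ∎

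Hence appending one point to $X$ moves the solution by at most $\gamma$. Replacing one point in a dataset of size at least $n$ moves it by at most $2\gamma$.

## 3 Potential Gap Bounds for Smooth Games

We begin by adding a single fresh sample. Let $N=n+1$, and let $X^+=(\zeta_1,\dots,\zeta_N)$ extend $X$. Put
$$z^+=A(X^+),\qquad g_j=\Xi(z^+,\zeta_j),\qquad\bar g=\frac1N\sum_jg_j,\qquad h_j=g_j-\bar g.$$
The vector that will control all deviations is
$$G(X)=\mathbb E[h_N\mid X].$$
In this section, a prime marks a quantity recomputed after replacing $\zeta_2$ by an independent copy. The size of $G$ depends on how much this replacement affects the operator value of *another training point*.

**Lemma 3.1.** *Let $\beta=\|g_1-g_1'\|_2$. Then $\mathbb E\|G(X)\|^2\le8K^2/n+24\beta^2$.*

*Proof.* Let $\mathbb E_j$ integrate out $\zeta_j$, and put $\Delta_j=I-\mathbb E_j$. These are commuting orthogonal projections on $L^2$. Write $b=\|h_1-h_1'\|_2$. By symmetry, $\|\Delta_lh_j\|_2^2=b^2/2$ whenever $l\ne j$.

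The vector $G_j=\mathbb E_jh_j$ is the value of $G$ on $X^+$ with its $j$th point removed. Since $\sum_jh_j=0$,
$$\bar G:=\frac1N\sum_jG_j=-\frac1N\sum_j\Delta_jh_j.$$
We have $\|\Delta_jh_j\|_2^2\le\mathbb E\|h_j\|^2\le K^2$, because $\frac1N\sum_j\|h_j\|^2\le K^2$. For $j\ne l$,
$$\mathbb E\langle\Delta_jh_j,\Delta_lh_l\rangle=\mathbb E\langle\Delta_j\Delta_lh_j,\Delta_l\Delta_jh_l\rangle\le b^2/2.$$
Thus $\|\bar G\|_2^2\le K^2/N+b^2/2$.

The pair $(G_1,G_2)$ has the same law as $(\mathbb E_1h_1,\mathbb E_1h_1')$. Jensen's inequality and symmetry therefore give $\|G_j-G_l\|_2\le b$ for all $j,l$. Hence $\|G_N\|_2\le\|\bar G\|_2+b$, and
$$\mathbb E\|G(X)\|^2\le2K^2/N+3b^2.$$
Finally, separating the second summand of $\bar g$ from the others gives $\|\bar g-\bar g'\|_2\le\beta+2K/N$. So $b\le2\beta+2K/N$, and the claim follows from $N^2\ge4n$. ∎

Lipschitz continuity now gives a bound that does not involve $k$.

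**Theorem 3.2.** *In every game,*
$$\mathbb E\,\mathrm{Err}(A(X))\le\mathbb E\,\mathrm{WeakGap}(A(X))\lesssim\frac{K^2}\nu\Big(\frac1n+\frac{\kappa^2}{n^2}\Big).$$

*Proof.* Let $z=A(X)$. We have $h_N=\frac nN\big(\Xi(z^+,\zeta_N)-\hat F_X(z^+)\big)$ and $\|z-z^+\|\le\gamma$. Consequently
$$\|F(z)-\hat F_X(z)\|\le2\|G(X)\|+2L\gamma.$$
Stability gives $\beta\le2L\gamma$, so Lemma 3.1 yields
$$\mathbb E\|F(z)-\hat F_X(z)\|^2\lesssim K^2\big(1/n+\kappa^2/n^2\big).\tag{2}$$
Apply Fact 2.2 with $v=F(z)-\hat F_X(z)$. ∎

The joint modulus $\mu$ enters only through the $n^{-2}$ term. This leaves room to supply it by regularization and still obtain a fast rate.

**Corollary 3.3.** *Suppose that Assumption 2.1 holds with $\mu=0$, that $\nu>0$, and that $\mathcal Z$ has diameter $D$. Fix $z_0\in\mathcal Z$ and put $\lambda=\sqrt{LK/(Dn)}$. The solution $z$ of the VI with operator $\hat F_X+\lambda(\,\cdot-z_0)$ satisfies*
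$$\mathbb E\,\mathrm{Err}(z)\lesssim\frac{K(K+LD)}{\nu n}.$$

*Proof.* If $LD\ge Kn$, use the last claim of Fact 2.2. Otherwise $\lambda D\le K$. The regularized sample operators then have norm at most $2K$ and condition number at most $1+L/\lambda$. By (2), the vector $v=F(z)-\hat F_X(z)-\lambda(z-z_0)$ satisfies
$$\mathbb E\|v\|^2\lesssim\frac{K^2}n+\frac{K^2L^2}{\lambda^2n^2}+\lambda^2D^2=\frac{K^2+2LKD}n.$$
Apply Fact 2.2. ∎

In a potential game, $\beta$ is smaller by a factor of $\sqrt\kappa$. Moreover, $G$ is an approximate subgradient with an error of second order.

**Theorem 3.4.** *In a potential game, $z=A(X)$ satisfies*
$$f(z)-f(u)\le\langle G(X),z-u\rangle+\tfrac32L\gamma^2\qquad\text{for all }u\in\mathcal Z,\tag{3}$$
*and*
$$\mathbb E\|G(X)\|^2\le K^2\Big(\frac8n+\frac{96\kappa}{n^2}\Big).\tag{4}$$

*Proof.* Expand $f(\cdot\,;\zeta_N)$ around $z^+$, using smoothness at $z$ and convexity at $u$. This gives
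$$f(z;\zeta_N)-f(u;\zeta_N)\le\langle g_N,z-u\rangle+\tfrac12L\gamma^2.$$
We wish to replace $g_N$ by $h_N=g_N-\bar g$. The VI at $z^+$ gives $\langle\bar g,z^+-u\rangle\le0$. Monotonicity and the VI at $z$ give
$$\langle\hat F_X(z^+),z-z^+\rangle\le\langle\hat F_X(z),z-z^+\rangle\le0.$$
Since $N\bar g=n\hat F_X(z^+)+g_N$, it follows that
$$\langle\bar g,z-u\rangle\le\langle\bar g,z-z^+\rangle\le K\gamma/N\le L\gamma^2.$$
Integrating over $\zeta_N$ proves (3).

For (4), let $z'$ be the solution after $\zeta_2$ is replaced in $X^+$. Adding the VIs at $z^+$ and $z'$ gives $\langle\bar g-\bar g',z^+-z'\rangle\le0$. Therefore
$$\sum_{j\ne2}\langle g_j-g_j',z^+-z'\rangle\le2K\|z^+-z'\|\le4K\gamma.$$
By the Baillon–Haddad theorem, a convex function $\phi$ with $L$-Lipschitz gradient satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle.$$
This holds on open convex sets [14], and hence on $\mathcal Z$ by continuity. Thus $\sum_{j\ne2}\|g_j-g_j'\|^2\le4LK\gamma$. The $n$ summands have equal expectations, so $\beta^2\le4\kappa K^2/n^2$. Lemma 3.1 completes the proof. ∎

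All players share the vector $G$. Only the second-order error in (3) is paid once per player.

**Corollary 3.5.** *In a potential game,*
$$\mathbb E\,\mathrm{Err}(A(X))\lesssim\frac{K^2}{\nu n}+\frac{K^2}\mu\min\Big\{\frac{k\kappa}{n^2},\frac kn\Big\}.$$

*Proof.* Let $z=A(X)$. Apply (3) with $u=(w^*(z)_i,z_{-i})$ and sum over $i$. By (1),
$$\mathrm{Err}(z)\le\|G\|\sqrt{2\,\mathrm{Err}(z)/\nu}+\tfrac32kL\gamma^2.$$
Hence $\mathrm{Err}(z)\le2\|G\|^2/\nu+3kL\gamma^2$. Together with (4), this gives the first term of the minimum.

For the second term, each player saves at most $f(z)-\min f$. The point $z$ minimizes the empirical potential, whose summands are $K$-Lipschitz. The usual replace-one argument [2, 3] therefore gives $\mathbb E[f(z)-\min f]\le2K\gamma$. ∎

## 4 Potential Gap Bounds without Smoothness

We now drop both the potential and the dependence on $L$. We add $m$ fresh samples instead of one. A larger $m$ shortens the controlling vector but moves the equilibrium further, so we choose $m$ separately for each length of deviation.

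**Theorem 4.1.** *In every game and for every $p\ge1$,*
$$\|\mathrm{Err}(A(X))\|_p\lesssim\frac{K^2}{\mu^{2/3}\nu^{1/3}}\Big(\frac{pk}n\Big)^{2/3}.$$
*In particular, with probability at least $1-\delta$,*
$$\mathrm{Err}(A(X))\lesssim\frac{K^2}\mu\Big(\frac{k\log(e/\delta)}n\Big)^{2/3}.$$

*Proof.* Let $z=A(X)$ and $d=w^*(z)-z$. Put $\sigma=\|d\|_{2p}$, which we may assume is positive. For $s\in(0,1]$, define
$$u^i=(z_i+sd_i,z_{-i}),\qquad S(s)=\frac1s\sum_{i=1}^k\langle F(u^i),z-u^i\rangle.$$
The $i$th term of $S(s)$ is $-\frac{\mathrm d}{\mathrm ds}f_i(u^i)$. The function $s\mapsto f_i(u^i)$ is convex on $[0,1]$ and minimized at $s=1$. Hence
$$\mathrm{Err}(z)=\int_0^1S(s)\,\mathrm ds,\qquad0\le S(s)\le-\langle F(z),d\rangle\le K\|d\|.\tag{5}$$

Let $R\sim\mathcal D^m$ be independent of $X$, and redefine
$$z^+=A(X,R),\qquad\bar g=\hat F_{(X,R)}(z^+),\qquad v=\hat F_R(z^+)-\bar g.$$
Given the pooled sample up to order, $z^+$ is fixed. The vector $v$ is then the mean of $m$ draws without replacement from a list of vectors with mean zero and norms at most $2K$.

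By Hoeffding's comparison theorem [15, Theorem 4], whose proof applies unchanged to vectors, the expectation of a convex function of $v$ can only increase if the draws are made with replacement. For independent draws, the norm of the mean has expectation at most $2K/\sqrt m$ and bounded differences $4K/m$. McDiarmid's inequality therefore gives
$$\|v\|_{2p}\lesssim K\sqrt{p/m}.\tag{6}$$
Also $\hat F_X(z^+)+\frac mnv=\bar g$, so Fact 2.3 gives
$$K\|z-z^+\|\le m\gamma\|v\|.\tag{7}$$

For any $u\in\mathcal Z$, monotonicity and the VI at $z^+$ imply
$$\langle\hat F_R(u),z^+-u\rangle\le\langle\hat F_R(z^+),z^+-u\rangle\le\langle v,z^+-u\rangle.$$
Replace $z^+$ by $z$ in the two outer expressions. Using $\|\hat F_R(u)\|\le K$, $\|v\|\le2K$ and (7), we obtain
$$\langle\hat F_R(u),z-u\rangle\le\langle v,z-u\rangle+3m\gamma\|v\|.$$
Take $u=u^i$, sum over $i$, and integrate over $R$. The points $u^i$ depend only on $X$, and $\sum_i(z-u^i)=-sd$. Therefore
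$$S(s)\le\Big(\|d\|+\frac{3km\gamma}s\Big)\,\mathbb E\big[\|v\|\,\big|\,X\big].$$
Hölder's inequality and (6) now give, for every $m\ge1$,
$$\|S(s)\|_p\lesssim K\sqrt{p/m}\,\big(\sigma+km\gamma/s\big).$$

Put $a=s\sigma/(k\gamma)$. If $a\ge1$, take $m=\lceil a\rceil$. If $a<1$, use the bound $\|S(s)\|_p\le K\sigma$ from (5). In both cases,
$$\|S(s)\|_p\lesssim K\sigma\sqrt{p/a}=K\sqrt{pk\gamma\sigma/s}.$$
Integrating over $s$ gives $\|\mathrm{Err}(z)\|_p\lesssim K\sqrt{pk\gamma\sigma}$. By (1), $\sigma^2\le2\|\mathrm{Err}(z)\|_p/\nu$. Substituting and rearranging proves the moment bound. Markov's inequality with $p=\log(e/\delta)$ proves the tail bound. ∎

In a network game, the relevant count can be much smaller than the number of players. Join two players by an edge if, for some datapoint, the cost of either depends on the action of the other.

**Corollary 4.2.** *Corollary 3.5 and Theorem 4.1 hold with $k$ replaced by the chromatic number of this graph.*

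*Proof.* Merge each color class into one player, whose cost is the sum of its members' costs. This cost is separable in the members' actions. The operator and the potential gap are therefore unchanged. ∎

## 5 Matching Lower Bounds

Let $\mathcal E$ be the supremum of $\mathbb E\,\mathrm{Err}(A(X))$ over all $k$-player games, of any finite dimension, that satisfy Assumption 2.1. Let $\mathcal E_{\rm pot}$ be the supremum over potential games.

**Theorem 5.1.** *For all $n\ge1$, $k\ge2$ and $\kappa\ge1$,*
$$\mathcal E\asymp\frac{K^2}\mu\left(\frac1n+\min\Big\{\frac{\kappa^2}{n^2},\Big(\frac kn\Big)^{2/3},1\Big\}\right),$$
$$\mathcal E_{\rm pot}\asymp\frac{K^2}\mu\left(\frac1n+\min\Big\{\frac{\kappa^2}{n^2},\frac{k\kappa}{n^2},\frac kn,1\Big\}\right).$$
*The lower bounds hold even if $F$ is required to vanish at a point of $\mathcal Z$, as in [1].*

The upper bounds follow from Fact 2.2, Theorem 3.2, Corollary 3.5 and Theorem 4.1. The rest of this section proves the lower bounds.

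**Normalization.** It suffices to construct games with $\mu=1$, Lipschitz constant at most $\kappa$, and operator norm at most an absolute constant $C_0$. Indeed, put $r=K/(\mu C_0)$ and replace each cost by $\mu r^2f_i(z/r;\zeta)$ on $r\mathcal Z$. This restores the parameters and multiplies the gap by $K^2/(\mu C_0^2)$. Any unused player controls a scalar in $[-k^{-1/2},k^{-1/2}]$ and has cost $z_i^2/2$.

**The term $1/n$.** Let one player have cost $(z-\zeta)^2/2$ on $[-1,1]$, where $\zeta$ is a uniform sign. The empirical solution is the sample mean, and its expected potential gap is $1/(2n)$. Below, we may therefore ignore parameters for which the minimum in Theorem 5.1 is $O(1/n)$.

This example also explains why we do not study the gap function $\max_u\langle F(z),z-u\rangle$. Here it equals $z^2+|z|$, so its expectation has order $n^{-1/2}$, although its empirical value is zero. The $\tilde O(1/n)$ bound for small domains in [1, Theorem 3.1] thus cannot hold as stated.

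**Notation.** In both constructions, $\zeta$ is uniform on a finite set $[M]$. Let $\mathbf 1_\zeta\in\mathbb R^M$ be its basis vector, let $p_X=\frac1n\sum_j\mathbf 1_{\zeta_j}$ be the histogram of $X$, and let $\bar p=\mathbb E\mathbf 1_\zeta$. Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

The variables are $w\in\mathbb R^M$, $x$ and $y=(y_1,\dots,y_\ell)$, where $\ell\le k-1$. Their domains are the balls
$$\|w\|\le2,\qquad\|x\|\le2\rho,\qquad\|y_i\|\le\ell^{-1/2}.$$
The block $w$ records the histogram, and $x$ records a feature of it of length $\rho$. Player $i\le\ell$ controls $y_i$. These players interact through $Y=\ell^{-1/2}\sum_iy_i$. The map $y\mapsto Y$ has norm one.

### 5.1 Potential games

Put $\Lambda=\min\{\kappa,n\}/4$ and $\ell=\min\{k-1,\lfloor\Lambda/16\rfloor\}$. We may assume that $\Lambda\ge16$, since otherwise the term $1/n$ dominates.

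**Construction.** Let $M=2n$ and $\rho=c/n$, for a small absolute constant $c$. There are at most $8^n$ histograms. A standard packing argument gives unit vectors $v_p$ in dimension $O(n)$, one for each histogram $p$, with pairwise inner products at most $1/2$. Both $x$ and the $y_i$ lie in this space. Define
$$\Phi(w)=\rho\sum_p\chi(6n\|w-p\|)\,v_p.$$
Distinct histograms are at least $\sqrt2/n$ apart, so the summands have disjoint supports. Hence
$$\Phi(p)=\rho v_p,\qquad\|\Phi\|\lesssim\rho,\qquad\|D\Phi\|\lesssim\rho n,\qquad\|D^2\Phi\|\lesssim\rho n^2.$$
Also $\Phi(\bar p)=0$, because every histogram is at distance at least $1/(2\sqrt n)$ from $\bar p$.

Let $\mathcal C_\zeta$ be the convex hull of $0$ and the vectors $\rho v_p$ with $p(\zeta)>0$. Define the Moreau envelope
$$H_\zeta(x)=\min_{x'}\Big\{\rho\,\mathrm{dist}(x',\mathcal C_\zeta)+\tfrac12\|x-x'\|^2\Big\}.$$
This function is nonnegative, convex and $\rho$-Lipschitz, and its gradient is $1$-Lipschitz. It equals $\frac12\mathrm{dist}(x,\mathcal C_\zeta)^2$ when that distance is at most $\rho$. If $p(\zeta)=0$, then $\langle v_p,\cdot\rangle\le\rho/2$ on $\mathcal C_\zeta$. Therefore
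$$H_\zeta(\rho v_p)=0\ \text{ if }p(\zeta)>0,\qquad H_\zeta(\rho v_p)\ge\rho^2/8\ \text{ if }p(\zeta)=0.\tag{8}$$

Player $k$ controls $(w,x)$. All active players have the cost
$$f(w,x,y;\zeta)=\|w-\mathbf 1_\zeta\|^2+\|x-\Phi(w)\|^2+\tfrac12\|y\|^2+\Lambda H_\zeta(x-Y).$$

**The assumptions hold.** On the domain, the Hessian of $\|\Phi(w)\|^2-2\langle x,\Phi(w)\rangle$ has norm $O(\rho n+\rho^2n^2)$. Choose $c$ so that this is at most $1$. The first two terms of $f$ then have Hessian between $I$ and $3I$ in $(w,x)$. So $f$ is $1$-strongly convex, and its gradient has Lipschitz constant at most $3+2\Lambda\le\kappa$. The gradient has norm $O(1+\Lambda\rho)=O(1)$. The population gradient vanishes at $(\bar p,0,0)$.

**The gap.** By (8), the point $(p_X,\rho v_{p_X},0)$ minimizes the empirical average of each of the four terms. It is therefore $A(X)$. At least half of the possible datapoints are absent from $X$. So the population value of the last term is at least $\Lambda\rho^2/16$ at this point.

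Any player $i\le\ell$ can remove that term by choosing $y_i=\sqrt\ell\,x$. This is feasible because $\ell\rho\le1$. It increases the third term by $\ell\rho^2/2\le\Lambda\rho^2/32$. Hence, for every dataset,
$$\mathrm{Err}(A(X))\ge\frac{\ell\Lambda\rho^2}{32}\asymp\frac{\min\{k,\kappa,n\}\min\{\kappa,n\}}{n^2}=\min\Big\{\frac{\kappa^2}{n^2},\frac{k\kappa}{n^2},\frac kn,1\Big\}.$$
This proves the lower bound on $\mathcal E_{\rm pot}$. ∎

### 5.2 General games

To exceed the rate for potential games, we couple $x$ and $Y$ by a zero-sum term. We need sample matrices that cancel on the training set and have a common bias off it.

Let $n\ge4$ and $M=n^2$. With probability at least $1/2$ the samples are distinct, and we then identify $X$ with an $n$-element subset of $[M]$.

**Lemma 5.2.** *Let $2\le t\le n/2$ be an integer and put $\theta=\sqrt{t(n-t+1)}/n$, so that $t/(2n)\le\theta^2\le t/n$. There are matrices $Q_\zeta$ of norm at most $\sqrt2$, and unit vectors $a_X,b_X$ indexed by the $n$-element sets $X\subset[M]$, such that:*

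1. $\sum_{\zeta\in X}Q_\zeta a_X=0$;
2. $\mathbb E_\zeta\langle b_X,Q_\zeta a_X\rangle\ge\theta/2$;
3. $\|Q_\zeta^\top b_X\|\le2\theta$ *for every* $\zeta$;
4. $\|a_X-a_{X'}\|\le\sqrt{tn}\,\|p_X-p_{X'}\|$.

*Proof.* Let $\mathcal H_s$ have an orthonormal basis $(e_S)$ indexed by the $s$-element subsets of $[M]$. Put
$$\varphi_s(X)=\binom ns^{-1/2}\sum_{S\subset X,\ |S|=s}e_S.$$
Define $B_\zeta:\mathcal H_{t-1}\to\mathcal H_t$ by $B_\zeta e_S=e_{S\cup\{\zeta\}}$ if $\zeta\notin S$, and $B_\zeta e_S=0$ otherwise. This map has norm one. Set
$$a_X=\tfrac1{\sqrt2}\big(\varphi_{t-1}(X),\varphi_t(X)\big),\qquad b_X=\varphi_t(X),\qquad Q_\zeta(x',x'')=\theta x''-B_\zeta x'.$$

Each $t$-element set arises in $t$ ways by inserting an element. Hence
$$\frac1n\sum_{\zeta\in X}B_\zeta\varphi_{t-1}(X)=\frac tn\sqrt{\frac{n-t+1}t}\,\varphi_t(X)=\theta\varphi_t(X),$$
which proves item 1.

For $\zeta\notin X$ we have $B_\zeta^\top b_X=0$, so $\langle b_X,Q_\zeta a_X\rangle=\theta/\sqrt2$. The terms with $\zeta\in X$ sum to zero by item 1. The expectation in item 2 is thus $(1-1/n)\theta/\sqrt2\ge\theta/2$.

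A fraction at most $t/n$ of the $t$-element subsets of $X$ contain $\zeta$. Therefore $\|Q_\zeta^\top b_X\|^2\le\theta^2+t/n\le3\theta^2$, which proves item 3.

Finally, let $j=|X\setminus X'|$. The inner product $\langle\varphi_s(X),\varphi_s(X')\rangle$ is the probability that a random $s$-element subset of $X$ avoids $j$ given elements. It is at least $1-sj/n$. Thus $\|a_X-a_{X'}\|^2\le2tj/n$, while $\|p_X-p_{X'}\|^2=2j/n^2$. This proves item 4. ∎

A purely bilinear coupling would make the operator too large when many players move together. We therefore truncate it, while preserving monotonicity.

**Lemma 5.3.** *In every dimension there is a function $\Psi(a,q)$, defined for $\|a\|\le2$ and all $q$, that is affine in $a$, concave in $q$, and equal to $\langle a,q\rangle$ for $\|q\|\le1$. The norm and the Lipschitz constant of $\nabla\Psi$ are bounded by absolute constants.*

*Proof.* Let $h(0)=0$ and $h'(s)=\min\{(s-1)_+,2\}$. Put
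$$\Psi(a,q)=\chi(\|q\|)\langle a,q\rangle-C_1h(\|q\|).$$
The function $h(\|q\|)$ is convex, with a bounded and Lipschitz gradient. Its Hessian has eigenvalues $h''(\|q\|)$ and $h'(\|q\|)/\|q\|$. Both are at least $1/2$ on the shell $2<\|q\|<3$.

The first term of $\Psi$ has first and second derivatives bounded by absolute constants, and its Hessian in $q$ vanishes off that shell. A large absolute constant $C_1$ therefore makes $\Psi$ concave in $q$. ∎

**Construction.** Put $\ell=k-1$ and, for a small absolute constant $c$,
$$t=\Big\lfloor\min\big\{c\kappa^2/n,\ \ell^{2/3}n^{1/3},\ n/2\big\}\Big\rfloor,\qquad\rho=\frac1{\sqrt{tn}}.$$
We may assume that $t\ge2$, since otherwise the term $1/n$ dominates.

Prescribe $\Phi(p_X)=\rho a_X$ for every $n$-element set $X$, and $\Phi(\bar p)=0$. This map is $1$-Lipschitz, by item 4 of Lemma 5.2 and because $\|p_X-\bar p\|^2=1/n-1/n^2\ge\rho^2$. By Kirszbraun's theorem it extends to a $1$-Lipschitz map on $\mathbb R^M$. Define
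$$\psi_\zeta(x,y)=\rho\,\Psi\big(x/\rho,\ Q_\zeta^\top Y/\rho\big).$$
The players are as follows.

- Player $k$ controls $x$ and has cost $\|x-\Phi(w)\|^2+\psi_\zeta(x,y)$.
- Player $i\le\ell$ controls $y_i$ and has cost $\frac12\|y_i\|^2-\psi_\zeta(x,y)$.
- Player $1$ also controls $w$ and pays the additional cost $\|w-\mathbf 1_\zeta\|^2$.

**The assumptions hold.** In the coordinates $(w,x,y)$, the sample operator is
$$\big(2(w-\mathbf 1_\zeta),\ 2(x-\Phi(w)),\ y\big)+\big(0,\ \nabla_x\psi_\zeta,\ -\nabla_y\psi_\zeta\big).$$
The first summand is $1$-strongly monotone, since $\Phi$ is $1$-Lipschitz and $2r^2+2s^2-2rs\ge r^2+s^2$. The second is monotone, since $\psi_\zeta$ is convex in $x$ and concave in $y$.

By Lemma 5.3, the operator has norm $O(1)$ and Lipschitz constant $O(1/\rho)=O(\sqrt c\,\kappa)$. The latter is at most $\kappa$ for small $c$. The population operator vanishes at $(\bar p,0,0)$.

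**The gap.** Suppose that the samples are distinct. At the point $(p_X,\rho a_X,0)$ we have $\nabla_x\psi_\zeta=0$ and $\nabla_{y_i}\psi_\zeta=Q_\zeta a_X/\sqrt\ell$. By item 1, the empirical operator vanishes there. This point is therefore $A(X)$.

Let a single player $i\le\ell$ deviate to $y_i=\theta b_X/(2\sqrt\ell)$, which is feasible. Then $Y=\theta b_X/(2\ell)$. By item 3 and the choice of $t$,
$$\frac{\|Q_\zeta^\top Y\|}\rho\le\frac{\theta^2}{\rho\ell}\le\frac{t^{3/2}}{\ell\sqrt n}\le1\qquad\text{for every }\zeta.$$
The truncation is thus inactive, and $\psi_\zeta=\langle Q_\zeta a_X,Y\rangle$. By item 2, the player saves at least
$$\frac{\theta^2}{4\ell}-\frac{\theta^2}{8\ell}=\frac{\theta^2}{8\ell}.$$
Summing over the $\ell$ players gives $\mathrm{Err}(A(X))\ge\theta^2/8\ge t/(16n)$. The samples are distinct with probability at least $1/2$, so
$$\mathbb E\,\mathrm{Err}(A(X))\ge\frac t{32n}\asymp\min\Big\{\frac{\kappa^2}{n^2},\Big(\frac kn\Big)^{2/3},1\Big\}.$$
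This completes the proof of Theorem 5.1. ∎

## 6 Discussion

When $\kappa\lesssim\sqrt n$, the empirical equilibrium attains the single-player rate $K^2/(\mu n)$, with no further dependence on the number of players, the condition number or the diameter. Beyond that threshold, the number of players and the existence of a potential can both change the rate. When $k$ and $\kappa$ both reach $n$, the gap can be a constant fraction of its largest possible value, although the solution remains $O(1/n)$-stable.

Several questions remain. The lower bound for potential games needs only $O(n)$ coordinates per player, but the one for general games uses $\binom{n^2}t$, and we do not know whether polynomial dimension suffices. The bounds of Section 3 hold in expectation, and we have not determined their optimal tails. Finally, Theorem 5.1 takes the worst case over the players' own curvature $\nu$. We have not shown that our upper bounds are tight when $\nu\gg\mu$.
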